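# Sets defined from smooth functions by quantifiers are generically stable and computable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graphs of minimal point mappings, sets of generalized Nash equilibria and feasible sets of multilevel problems are defined from the problem data by equations, inequalities and quantifiers. For every formula of this kind, with data of sufficiently high finite smoothness on boxes, we construct a discriminant. This is a closed set of data of codimension at least one, and avoiding it means that one box-constrained problem has a positive minimal value. Off the discriminant, truth values are locally constant and the defined sets are locally Lipschitz continuous in the Hausdorff distance. Given a bound on the derivatives, truth values and arbitrarily tight enclosures can be computed there from approximate function values. For a fixed formula and bound, the time is polynomial in the reciprocals of the tolerance and of the distance to the discriminant.

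Consequently, a property of this kind which holds densely for sufficiently smooth data holds on an open dense set. We apply the results to the improvement function reformulation and to nonconvex multilevel problems of any depth.

**Key words:** Parametric optimization; genericity; quantifier elimination; minimal point mapping; generalized Nash equilibrium problem; multilevel optimization.

## 1 Introduction

For boxes $B\subseteq\mathbb R^n$ and $T\subseteq\mathbb R^r$ let $\theta$ and $\omega_j$, $j\in J$, be finitely many smooth functions on $B\times T$, and put $\omega=\max_j\omega_j$. The minimal point mapping of

$$P(t):\qquad \min_x\ \theta(x,t)\quad\text{s.t.}\quad \omega(x,t)\le 0,\ x\in B$$

has the graph

$$\mathcal S=\{(x,t)\in B\times T\mid \omega(x,t)\le0,\ \ \forall y\in B:\ \omega(y,t)>0\ \text{ or }\ \theta(y,t)\ge\theta(x,t)\}.\tag{1}$$

The improvement function reformulation of Schwarze and Stein [18] amounts to replacing the strict inequality in (1) by a weak one. The resulting closed superset $\mathcal R$ is accessible to branch-and-bound methods [15], but it may contain spurious points. In [18] these are ruled out by constraint qualifications, and conditions for $\mathcal R=\operatorname{cl}\mathcal S$, and for the analogous identity in games, are left as an open issue.

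Behind this lies a question which returns with every new model: is there a mild regularity condition under which the exact solution set is stable and can be computed? Some condition is needed, since smooth bilevel problems can be as hard as arbitrary lower semicontinuous minimization [2]. The classical regularity conditions, if required at all parameters, may fail on open sets of data [13]. Generic results have been obtained model by model, for instance for bilevel problems with one upper level variable [14] and for sup-inf problems [9].

The present paper answers the question for all models that can be written with finitely many quantifiers over real variables. Fix such a formula, and let its data be $C^k$-functions on boxes, where $k$ is finite but sufficiently large for the formula. We construct a closed, nowhere dense set $\Delta$ of data with the following properties.

- Off $\Delta$, the truth value of a sentence is locally constant, and the set defined by a formula is locally Lipschitz continuous (Theorems 2.10 and 2.14).
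- The data avoid $\Delta$ exactly if one box-constrained problem has a positive minimal value. A uniformly distributed perturbation from a suitable ball of polynomials ends within distance $\varepsilon$ of $\Delta$ with probability $O(\varepsilon)$ (Lemma 2.11).
- Under a fixed bound on the $C^{k+1}$-norm, truth values and enclosures of accuracy $\delta$ can be computed off $\Delta$ from approximate function values. The time is polynomial in $1/\delta$ and in the reciprocal distance to $\Delta$ (Theorem 2.16).

It follows that density, openness with density, and full measure are equivalent notions of genericity for such properties (Theorem 2.12). For $C^\infty$-data, the topological type of the defined set is also locally constant on an open dense set (Theorem 2.15).

For polynomial data, computability is classical [3], and generic Lipschitz behavior within finite-dimensional semialgebraic families is known from [4, 12]. The closest results for smooth data come from model theory. Grigoriev [10] and, in one variable, Le Gal [16] show that a generic restricted $C^\infty$-function generates an o-minimal structure. Miller [17] proves decidability for generic, effectively approximable families from quasianalytic classes. These theorems concern fixed $C^\infty$-data which satisfy countably many genericity conditions. Here a single condition of finite order controls a whole neighborhood of the data, including its nongeneric members, and comes with estimates. To our knowledge this is new. The numerical decision procedures in [8] and [6] need less smoothness, but they treat relaxed sentences and a fragment of the language, respectively.

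Three tools are borrowed. Resolving coinciding points by interpolation goes back at least to Grigoriev and Yakovenko [11]. Lemma 2.7 adapts the fiber cutting argument of subanalytic geometry [7], and Lemma 2.9 follows the pattern of cylindrical decomposition [3]. We carry out these arguments in the product of a box with the Banach space of all data. There, interpolation is a submersion, so that no genericity has to be assumed.

Section 2 constructs the discriminant and derives its consequences. Section 3 treats equilibrium and multilevel problems, and shows that the identities asked for in [18] hold off a discriminant. Section 4 discusses limitations.

## 2 The discriminant of a formula

### 2.1 The main construction

Put $I=[0,1]$, fix $d_1,\dots,d_q\ge1$, and let $d=\max_l d_l$. The data $f=(f_1,\dots,f_q)$ range over the Banach space

$$\mathcal F=C^k(I^{d_1})\times\dots\times C^k(I^{d_q}).$$

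The norm $\|f\|=\|f\|_k$ is the largest modulus of a partial derivative of order at most $k$. Finite-dimensional spaces carry Euclidean norms $|\cdot|$.

**Definition 2.1.** *An* atom *is a polynomial equation or inequality, with rational coefficients, in variables $x_i$ and terms $\partial^\alpha f_l(x_{i_1},\dots,x_{i_{d_l}})$. A* formula *is built from atoms by "and", "or", "not" and quantifiers over $I$. A formula with $n$ free variables defines a set $X\subseteq I^n\times\mathcal F$ with slices $X_f\subseteq I^n$. For $n=0$ it is called a* sentence.

Other boxes are covered by rescaling, and nested terms by additional variables. A variable ranging over $\mathbb R$ may be written as $(2s-1)/(s(1-s))$ with $0<s<1$. Hence multipliers, infima, limits and closures can all be expressed. In particular, (1) is given by a formula.

Each construction below uses finitely many derivatives of the data and does not otherwise depend on $k$. *All assertions are meant for every sufficiently large finite $k$.* Semialgebraic sets are described with rational coefficients, and we refer to [1] for their standard properties.

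To differentiate at the boundary of a box, we extend the data to the boxes $[-1,2]^{d_l}$ by a bounded linear operator which reproduces polynomials of degree at most $k$. Any bounded linear extension operator acquires this property if one first subtracts a Taylor polynomial and afterwards adds it again.

For $x\in I^n$ and $\mu\ge1$ consider the list of nodes $x_1,\dots,x_n$, each repeated $\mu$ times. Let $H_x^\mu f$ arise from $f$ by Hermite interpolation at this list, in every variable of every $f_l$. Multiplicities add up where nodes coincide. Thus $H_x^\mu f$ lies in the space $\mathcal P=\mathcal P_{n\mu}$ of $q$-tuples of polynomials of degree less than $n\mu$ in each variable. For $n=0$ we put $\mathcal P=\{0\}$.

**Lemma 2.2.** *The interpolants have the following properties.*

*a) $H_x^\mu$ is a linear projection onto $\mathcal P$. It preserves each term $\partial^\alpha f_l(x_{i_1},\dots,x_{i_{d_l}})$ in which all entries of $\alpha$ are less than $\mu$.*

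*b) The map $\Gamma(x,f)=(x,H_x^\mu f)$ is a $C^1$-submersion, and $|H_x^\mu f|+|D_xH_x^\mu f|\le C\|f\|$ holds on $I^n\times\mathcal F$ with some constant $C$.*

*c) Let $x$ be a subtuple of $x'$, let $\mu'\ge\mu$, and put $Q=H_{x'}^{\mu'}f$. Then $H_x^\mu f=H_x^\mu Q$. For $\mu'>\mu$ also $D_xH_x^\mu f=D_xH_x^\mu Q$ holds, where $Q$ is kept fixed. Both right-hand sides are polynomials in $(x,Q)$ with rational coefficients.*

*Proof.* Part a is the interpolation property. In one variable, the coefficients of the Newton form are divided differences, and these satisfy

$$[\tau_0,\dots,\tau_i]g=\int g^{(i)}\Big(\sum_l\lambda_l\tau_l\Big)\,d\lambda,\qquad \frac{\partial}{\partial\tau_l}[\tau_0,\dots,\tau_i]g=[\tau_0,\dots,\tau_i,\tau_l]g,$$

with integration over the standard simplex [5]. Applying the first identity in each variable yields the bound in part b and, for $k\ge dn\mu$, continuous differentiability in $(x,f)$. The map is a submersion because $H_x^\mu(f+p)=H_x^\mu f+p$ for all $p\in\mathcal P$.

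A function and its interpolant share all tensor product divided differences over sublists of the nodes. Together with the second identity this gives the equations in part c. Finally, divided differences of monomials are integer polynomials in the nodes. □

**Definition 2.3.** *A set $A\subseteq I^n\times\mathcal F$ is* basic *if it has a description*

$$A=\{(x,f)\mid (x,H_x^\mu f)\in\Sigma\}$$

*with a semialgebraic set $\Sigma\subseteq I^n\times\mathcal P$. It is* closed basic of codimension at least $c$ *if $\Sigma$ is closed and $\dim\Sigma\le n+\dim\mathcal P-c$.*

By Lemma 2.2c a description can be *lifted* to more variables and to a larger $\mu$, by taking its preimage under $(x',Q)\mapsto(x,H_x^\mu Q)$. As $Q\mapsto H_x^\mu Q$ is linear and onto, lifting preserves closedness and codimension. Hence Boolean combinations of basic sets are basic. By Lemma 2.2a, every formula without quantifiers defines a basic set.

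**Example 2.4.** *For one function of one variable consider the formula "$x_1<x_2$ and $f(x_1)=f(x_2)$". It says that $x_1<x_2$ and that the affine function $H_x^1f$ has slope zero. The closure of this description meets the diagonal $x_1=x_2$ exactly at the critical points of $f$. If one used the pair of values $(f(x_1),f(x_2))$ instead of the interpolant, the closure would contain the whole diagonal.*

Submanifolds will be embedded $C^1$-submanifolds without boundary, and may be empty. A *coordinate projection* deletes some real variables and keeps $f$. If it deletes $m$ variables, then its restriction to a submanifold of codimension $c$ is a Fredholm map of index $m-c$. We use two consequences of the inverse function theorem in Banach spaces.

**(R1)** If the kernel of the differential of such a restriction has constant dimension near a point, then the fiber through this point is locally a manifold tangent to the kernel. If the kernel is trivial at the point, then a neighborhood is mapped diffeomorphically onto a submanifold of codimension $c-m$.

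**(R2)** A submanifold of codimension at most $j$ which lies in a submanifold of codimension $j$ is open in it.

We call a set *locally constant on $Y$* if its indicator function, restricted to $Y$, is locally constant.

**Lemma 2.5.** *Let $A$ be closed basic of codimension at least $c$, and let $X$ be basic. Then there is a closed basic set $A'\subseteq A$ of codimension at least $c+1$ such that $A\setminus A'$ is a submanifold of codimension $c$. On this submanifold, $X$ and the kernel dimensions of the differentials of all coordinate projections are locally constant.*

*Proof.* Let $\Sigma$ describe $A$. The points of $\Sigma$ near which $\Sigma$ is not a submanifold of codimension $c$ form a closed semialgebraic set $\Sigma_0$ of codimension at least $c+1$. By Lemma 2.2b, $\Gamma^{-1}(\Sigma\setminus\Sigma_0)$ is a submanifold of codimension $c$. On it, the differential of the projection which keeps the variables $x_i$, $i\in K$, has the kernel

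$$\{(\xi,0)\mid \xi_K=0,\ (\xi,D_xH_x^\mu f\,\xi)\in T_{\Gamma(x,f)}\Sigma\}.$$

Lift $\Sigma$, $\Sigma_0$ and the description of $X$ to a common $\mu'>\mu$. By Lemma 2.2c, the kernel dimensions and membership in $X$ are then recorded by a semialgebraic function with finitely many values on the lift of $\Sigma$. On the lift of $\Sigma_0$ we give it an extra value.

This function fails to be locally constant exactly on the union of the sets $\operatorname{cl}\Lambda\setminus\Lambda$, where $\Lambda$ runs through its level sets. The union is closed. It has codimension at least $c+1$, because $\dim(\operatorname{cl}\Lambda\setminus\Lambda)<\dim\Lambda$. Together with the lift of $\Sigma_0$ it describes the required set $A'$. □

### 2.2 Projections and the elimination of quantifiers

**Definition 2.6.** *For $j\ge0$, a* $j$-set *in $I^n\times\mathcal F$ is a projection $Y=\pi(A)$ of a closed basic set $A\subseteq I^n\times I^m\times\mathcal F$ of codimension at least $m+j$. We call $A$ its* source. *A $1$-set in $\mathcal F$ is a* discriminant.

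Since $I^m$ is compact, $\pi$ is a closed map, and $j$-sets are closed. Finite unions of $j$-sets are $j$-sets, since sources can be padded with variables that are fixed to zero. If $Y$ is a $j$-set, then $Y\times I$ is a $j$-set and $Y\times\{0,1\}$ is a $(j+1)$-set. Deleting one variable from a $(j+1)$-set gives a $j$-set with the same source.

**Lemma 2.7.** *Every $j$-set $Y$ with source $A$ contains a $(j+1)$-set $Y'$ such that $Y\setminus Y'$ is a submanifold of codimension $j$. Moreover, each point of $Y\setminus Y'$ has a neighborhood in $Y$ over which $A$ is the union of finitely many $C^1$-sections of $\pi$.*

*Proof.* Write the points of $A$ as $(z,y)$ with $z\in I^n\times\mathcal F$ and $y\in I^m$. Choose $A'$ by Lemma 2.5 with $c=m+j$.

*Part 1.* Let $z\in Y\setminus\pi(A')$. Its fiber is a compact subset of the manifold $A\setminus A'$. We claim that $\pi$ is an immersion at each point of the fiber.

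The points where this fails form an open and closed subset of the fiber. Assume that this subset is nonempty, and let $a$ be its point with lexicographically smallest $y$. Let $e_i$ be the kernel dimension at $a$ for the projection to $(z,y_1,\dots,y_i)$. From $e_0>0=e_m$ we obtain an index $i$ with $e_{i-1}>e_i$. By (R1) there is a curve through $a$ in $A\setminus A'$ along which $z,y_1,\dots,y_{i-1}$ are constant, while $y_i$ has nonzero derivative. This contradicts the choice of $a$.

The fiber is therefore discrete, and hence finite. By (R1), neighborhoods of its points are mapped diffeomorphically onto submanifolds $S_1,\dots,S_s$ of codimension $j$ through $z$. As $\pi$ is closed, these neighborhoods contain all points of $A$ over some neighborhood of $z$. It remains to arrange that the sheets $S_i$ coincide near $z$.

*Part 2.* The set

$$A^0=\{(z,y,y')\mid (z,y)\in A,\ (z,y')\in A\}$$

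is closed basic. Repeated use of Lemma 2.5 gives closed basic sets $A^0\supseteq A^1\supseteq\dots\supseteq A^{2m+j+1}$ such that $A^c$ has codimension at least $c$ and $A^c\setminus A^{c+1}$ is a submanifold of codimension $c$. Denoting the projection to $z$ again by $\pi$, we define the $(j+1)$-set

$$Y'=\pi(A')\cup\pi(A^{2m+j+1}).$$

Let $z\in Y\setminus Y'$, and let the sheets $S_i$ and $S_l$ belong to $(z,y)$ and $(z,y')$. Then $(z,y,y')$ lies in $V=A^c\setminus A^{c+1}$ for some $c\le2m+j$. A tangent vector of $V$ at this point projects to tangent vectors of $A\setminus A'$ at $(z,y)$ and at $(z,y')$. By Part 1 it vanishes if its $z$-component does.

Thus, by (R1), a small neighborhood of $(z,y,y')$ in $V$ projects onto a submanifold of codimension $c-2m\le j$. This submanifold contains $z$ and lies in $S_i\cap S_l$. By (R2) it is open in both sheets, so they coincide near $z$. □

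Only pairs of sheets are compared in this proof. The number of sheets, which has no bound in terms of the formula, does not enter. This is the reason why a finite order of smoothness will suffice.

**Definition 2.8.** *A set $X\subseteq I^n\times\mathcal F$ is* tame *if for every $j\ge0$ and every $j$-set $Y$ there is a $(j+1)$-set $Y^*$ such that, for all sufficiently large $k$, $X$ is locally constant on $Y\setminus Y^*$.*

**Lemma 2.9.** *Basic sets are tame. Complements and coordinate projections of tame sets are tame.*

*Proof.* Let $X$ be basic, and let $Y=\pi(A)$ be a $j$-set. Apply Lemma 2.5 to $A$ and the basic set $\pi^{-1}(X)$, and put $Y^*=\pi(A')$. Consider a sequence in $Y$ which converges to $z\in Y\setminus Y^*$. Lift it to $A$. Every subsequence of the lifted points has a cluster point in $A\setminus A'$ over $z$, near which $\pi^{-1}(X)$ is constant on $A$. Hence $X$ is locally constant on $Y\setminus Y^*$.

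The assertion about complements is clear. Now let $X\subseteq I^{n+1}\times\mathcal F$ be tame, let $\pi$ delete one variable, and let $Y\subseteq I^n\times\mathcal F$ be a $j$-set. By tameness there is a $(j+1)$-set $W$ such that $X$ is locally constant on $(Y\times I)\setminus W$. We enlarge $W$ so that it contains $Y\times\{0,1\}$. Tameness and Lemma 2.7 then provide a $(j+2)$-set $W'$ such that $W\setminus W'$ is a submanifold of codimension $j+1$ on which $X$ is locally constant.

The set $Z=\pi(W)\supseteq Y$ is a $j$-set with the same source as $W$. With $Y'$ and $Z'$ from Lemma 2.7 we define the $(j+1)$-set

$$Y^*=Y'\cup Z'\cup\pi(W').$$

Let $z\in Y\setminus Y^*$. By (R2) the sets $Y$ and $Z$ coincide near $z$. By Lemma 2.7, applied to $Z$, there is a connected open neighborhood $O$ of $z$ in $Y\setminus Y^*$ over which $W$ is the union of the graphs of finitely many $C^1$-functions $\tau_i:O\to I$.

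Each graph is a submanifold of codimension $j+1$, and is therefore open in $W\setminus W'$ by (R2). The set on which two of the functions agree is thus open and closed in $O$. After removing repetitions we have

$$0=\tau_1<\dots<\tau_s=1\quad\text{on }O.$$

The graphs are connected subsets of $W\setminus W'$, and the open bands between consecutive graphs are connected subsets of $(Y\times I)\setminus W$. Each of these sets is therefore contained in $X$ or disjoint from it. They partition $O\times I$, and each projects onto $O$. Hence $\pi(X)$ contains $O$ or is disjoint from $O$. □

Lemmas 2.7 and 2.9 lead to the central result.

**Theorem 2.10.** *Given a formula defining $X\subseteq I^n\times\mathcal F$ and a number $c\ge1$, one can compute $k_0$ and descriptions of $j$-sets $Y^j$,*

$$I^n\times\mathcal F=Y^0\supseteq Y^1\supseteq\dots\supseteq Y^c,$$

*such that for $k\ge k_0$ and $j<c$ the set $Y^j\setminus Y^{j+1}$ is a submanifold of codimension $j$ on which $X$ is locally constant. In particular, the truth value of every sentence is locally constant off a discriminant.*

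*Proof.* Move all quantifiers to the front of the formula. Then $X$ arises from a basic set by projections and complements, so it is tame. Starting from $Y^0$, let $Y^{j+1}$ be the union of the two sets which tameness and Lemma 2.7 assign to $Y^j$. Replacing each $Y^j$ by $Y^j\cup\dots\cup Y^c$ makes the sequence decreasing and only removes closed sets from the differences.

All descriptions are obtained by finitely many liftings, paddings, Boolean operations and applications of Lemma 2.5. The sets introduced in the proof of that lemma are given by explicit first-order formulas over the real field, so they are computable by quantifier elimination [3]. For $k_0$ one may take the largest value of $dn'\mu$ among the spaces $\mathcal P_{n'\mu}$ that occur. □

### 2.3 The size of a discriminant and generic properties

Written out, a discriminant has the form

$$\Delta=\{f\in\mathcal F\mid \exists y\in I^m:\ (y,H_y^\mu f)\in\Sigma\}\tag{2}$$

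with a closed semialgebraic set $\Sigma$ of dimension less than $\dim\mathcal P$. We may assume $m\ge1$. Put

$$\kappa(f)=\min\{1,\operatorname{dist}(f,\Delta)\},\qquad \rho(f)=\min\Big\{1,\ \min_{y\in I^m}\operatorname{dist}\big((y,H_y^\mu f),\Sigma\big)\Big\}.$$

The first quantity is a distance in function space, while the second is given by a finite-dimensional box-constrained problem.

**Lemma 2.11.** *Let $\Delta$ be given by (2) with any closed semialgebraic $\Sigma$. For each $M$ there is a constant $C\ge1$ such that all $f$ with $\|f\|\le M$ satisfy the following.*

*a) $\rho(f)/C\le\kappa(f)\le C\rho(f)$.*

*b) If $\dim\Sigma<\dim\mathcal P$, then for all $\varepsilon>0$*

$$\operatorname{vol}\{p\in\mathcal P\mid |p|\le1,\ \kappa(f+p)\le\varepsilon\}\le C\varepsilon .$$

*In particular, a discriminant is nowhere dense and meets every affine space $f+\mathcal P$ in a null set.*

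*Proof.* By Lemma 2.2b, $\rho$ is Lipschitz continuous. It vanishes on $\Delta$, which gives the first inequality. If $\rho(f)<1$, let this value be attained by $y$ and $(y',Q)\in\Sigma$. Then $p=Q-H^\mu_{y'}f$ satisfies $f+p\in\Delta$ and $|p|=O(\rho(f))$. This gives the second inequality.

For part b we may assume that $\varepsilon$ is small. By the preceding argument, every $p$ in the set under consideration lies within distance $O(\varepsilon)$ of some $p'\in\mathcal P$ with $|p'|\le2$ and $f+p'\in\Delta$. All these $p'$ lie in the image of a bounded part of $\Sigma$ under $(y,Q)\mapsto Q-H_y^\mu f$. The bound and the Lipschitz constant of this map depend only on $M$.

A bounded semialgebraic set of dimension at most $e$ can be covered by $O(\varepsilon^{-e})$ balls of radius $\varepsilon$ [20, Ch. 5]. Hence our set is covered by $O(\varepsilon^{1-\dim\mathcal P})$ balls of radius $O(\varepsilon)$. □

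**Theorem 2.12.** *Let $\Delta$ and $k_0$ belong to a sentence as in Theorem 2.10, and let $k\ge k_0$. The following are equivalent.*

*a) The sentence holds on a dense subset of $\mathcal F$.*

*b) It holds on the open dense set $\mathcal F\setminus\Delta$.*

*c) For all sufficiently large $D$ it holds for almost all polynomial data of degree at most $D$.*

*Proof.* Local constancy shows that a implies b. Once the polynomials of degree at most $D$ include $\mathcal P$, they meet $\Delta$ in a null set by Lemma 2.11 and Fubini's theorem. So b implies c. Since polynomials are dense in $\mathcal F$, c implies a. □

Thus every generic statement of polynomial optimization which is expressed by one sentence, and is valid in all large degrees, carries over to an open dense set of smooth data.

### 2.4 Lipschitz and topological stability

**Lemma 2.13.** *For every $j$-set $Y\subseteq I^n\times\mathcal F$ with $n\ge1$ there is a discriminant $\Delta$ with the following properties.*

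*a) For $f\notin\Delta$ the slice $Y_f$ has Hausdorff dimension at most $n-j$, and it is empty if $j>n$.*

*b) For each $M$ there are $L,\beta\in\mathbb N$ such that for all $f\notin\Delta$ with $\|f\|\le M$, all $x\in Y_f$ and all $e\in\mathcal F$ there is a $C^1$-curve $x(s)\in Y_{f+se}$, defined near $s=0$, with*

$$x(0)=x,\qquad|\dot x(0)|\le L\,\kappa(f)^{-\beta}\|e\|.$$

*Proof.* Let $\Sigma$ describe the source of $Y$, with real variables $u=(x,y)$. Partition $\Sigma$ into finitely many smooth semialgebraic strata satisfying Whitney's condition (a) [1, Sec. 9.7]. That is, if points of one stratum converge to a point of a stratum $S$, then every limit of their tangent spaces contains the tangent space of $S$.

For $(u,Q)\in S$ and a linear map $\Lambda$, let $\sigma\ge0$ be the radius of the largest ball about the origin contained in the image of the unit ball under

$$T_{(u,Q)}S\to\mathcal P,\qquad(\dot u,\dot Q)\mapsto\dot Q-\Lambda\dot u .$$

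This function is semialgebraic, and condition (a) makes it lower semicontinuous. We insert $Q=H_u^\mu f$ and $\Lambda=D_uH_u^\mu f$. By Lemma 2.2c, $\sigma$ becomes a function of $(u,H_u^{\mu+1}f)$ on the lift $\Sigma^+$ of $\Sigma$. Its zero set $\Sigma_0^+$ is closed and defines a set $\Delta_0$ of the form (2).

For polynomial $f$ and $p\in\mathcal P$, we have $f+p\in\Delta_0$ exactly if $p$ is a critical value of $(u,Q)\mapsto Q-H_u^\mu f$ on some stratum. By Sard's theorem $\Delta_0$ has empty interior. By Lemma 2.9 it is locally constant off some discriminant $\Delta$. Hence $\Delta_0\subseteq\Delta$.

For $f\notin\Delta$, the equation $Q=H_u^\mu f$ defines in each stratum $S$ a manifold of dimension $\dim S-\dim\mathcal P\le n-j$. These manifolds project onto $Y_f$, which proves part a.

For $\|f\|\le M$ the points $(u,H_u^{\mu+1}f)\in\Sigma^+$ lie in a fixed compact semialgebraic subset of $\Sigma^+$. Consider the minimum of $\min\{1,\sigma\}$ over those points of this subset whose distance from $\Sigma_0^+$ is at least $\varepsilon$, with the value $1$ if there are none. It is a positive, nondecreasing, semialgebraic function of $\varepsilon\in(0,1]$, and is therefore bounded below by a positive multiple of some power $\varepsilon^\beta$. By Lemma 2.11a, applied to $\Delta_0$, the distance of $(u,H_u^{\mu+1}f)$ from $\Sigma_0^+$ is at least $\kappa(f)/C$. This shows $1/\sigma=O(\kappa(f)^{-\beta})$.

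Finally let $(u,f)$ be a point of the source over $(x,f)$, and let $S$ be its stratum. Near $s=0$ the equation $Q=H_u^\mu(f+se)$ defines a $C^1$-manifold in $S\times\mathbb R$ through this point. It has a tangent vector $(\dot u,\dot Q,1)$ with $|\dot u|\le|H_u^\mu e|/\sigma$. A curve with this tangent, parametrized by $s$, proves part b. □

We write $d_H$ for the Hausdorff distance. It is zero for two empty sets and infinite if exactly one set is empty.

**Theorem 2.14.** *For every formula with $n\ge1$ free variables there is a discriminant $\Delta$ such that, for sufficiently large $k$ and each $M$, there are $L,\beta\in\mathbb N$ with*

$$d_H(X_f,X_g)\le L\,\kappa(f)^{-\beta}\,\|f-g\|$$

*whenever $f\notin\Delta$, $\|f\|\le M$ and $\|f-g\|\le\kappa(f)/2$.*

*Proof.* Since $\operatorname{cl}X_f$ is also defined by a formula, we may assume that all slices are closed. Take $Y^0,\dots,Y^{n+1}$ from Theorem 2.10. The same theorem gives a $1$-set $Y\subseteq I^{n+1}\times\mathcal F$ off which

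$$U=\{(z,r,f)\in I^n\times I\times\mathcal F\mid\exists x\in X_f:\ |x-z|<r\}$$

is locally constant. Let $\Delta$ be the union of the discriminants which Lemma 2.13 assigns to $Y,Y^0,\dots,Y^{n+1}$.

*Part 1.* We show that $X$ is closed in $I^n\times(\mathcal F\setminus\Delta)$. Let $(x^i,f^i)\in X$ converge to $(x,f)$ with $f\notin\Delta$, and let $\varepsilon>0$. By Lemma 2.13a, $Y_f$ has empty interior, so there is a point $(z,r)\in I^{n+1}\setminus Y_f$ with $|z-x|<r<\varepsilon$. For large $i$ we have $(z,r,f^i)\in U$, and local constancy gives $(z,r,f)\in U$. Thus $\operatorname{dist}(x,X_f)<2\varepsilon$. As $\varepsilon$ was arbitrary, $x\in X_f$.

*Part 2.* Let $e=g-f\ne0$ and $f^s=f+se$ for $s\in[0,1]$. Along this segment $\kappa\ge\kappa(f)/2$ holds, and the norm is at most $M+1$. For suitable $L$ and $\beta$, the number $v=L\kappa(f)^{-\beta}\|e\|$ therefore strictly exceeds all speed bounds from Lemma 2.13b on the segment.

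Fix $x\in X_f$. By Part 1 there is a largest $s\in[0,1]$ for which some $x'\in X_{f^s}$ satisfies $|x'-x|\le vs$. The slice of $Y^{n+1}$ at $f^s$ is empty, so $(x',f^s)\in Y^j\setminus Y^{j+1}$ for some $j\le n$. For a short time the curve from Lemma 2.13b stays in $Y^j\setminus Y^{j+1}$, and hence in $X$, and it moves at speed less than $v$. Maximality forces $s=1$, so that $\operatorname{dist}(x,X_g)\le v$. Traversing the segment backwards gives the other estimate. □

**Theorem 2.15.** *For every formula there is an open dense set of $C^\infty$-data on which the pair $(I^n,X_f)$ is locally constant up to homeomorphism, and is homeomorphic to a pair of semialgebraic sets.*

*Proof.* There are countably many sentences. By Lemma 2.11 and Baire's theorem, the $C^\infty$-data which avoid all their discriminants are dense. Fix such an $f$.

For any formula $\varphi(c,s)$ with a scalar variable $s$, consider the sentence "for all $c$, the boundary of $\{s\in I\mid\varphi(c,s)\}$ has no accumulation point". It holds for polynomial data, and hence for $f$ by Theorem 2.12. So all these boundaries are finite. This means that the real field, expanded by the restricted functions $f_l$, is o-minimal, which recovers the generic o-minimality from [10].

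In an o-minimal structure, every compact definable set has a definable triangulation compatible with a given definable subset [19, Ch. 8]. Hence some formula $\varphi(c,\cdot,\cdot)$ defines, for a suitable $c$, a homeomorphism from $(I^n,X_f)$ onto a pair $(K,K_0)$. Here $K$ is a union of faces of a standard simplex, and $K_0$ is a union of relatively open faces. The existence of such a $c$ is expressed by a sentence. As $f$ avoids its discriminant, the sentence holds in a neighborhood of $f$. The union of these neighborhoods is the required set. □

### 2.5 Certified enclosures

The following algorithm accesses the data only by requesting values at rational points with a prescribed accuracy.

**Theorem 2.16.** *Fix a formula, a discriminant $\Delta$ and an order $k$ as in Theorem 2.10 for a sentence, or as in Theorem 2.14 otherwise. For each $M$ there is an algorithm which, on data with $\|f\|_{k+1}\le M$, terminates exactly if $f\notin\Delta$, and then behaves as follows.*

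*a) For a sentence, it returns the truth value in time polynomial in $1/\kappa(f)$.*

*b) For a formula with free variables and a tolerance $\delta$ with $1/\delta\in\mathbb N$, it returns a finite union of boxes $\mathcal B\supseteq X_f$ with $d_H(\mathcal B,X_f)\le\delta$, in time polynomial in $1/\delta$ and $1/\kappa(f)$.*

*Proof.* For $D=4,16,64,\dots$ request the values of $f$ on the grid of width $1/D$ with accuracy $D^{-k-1}$. Let $\hat f$ be the tuple of tensor product Bernstein polynomials of degree $D$ formed from these values.

For $|\alpha|\le k$, the derivative $\partial^\alpha\hat f_l(x)$ is $1+O(1/D)$ times a weighted mean of difference quotients of order $\alpha$. The weights are products of binomial distributions, whose mean distance from $x$ is $O(D^{-1/2})$. The errors in the values change each quotient by $O(1/D)$. Hence

$$\|\hat f-f\|_k\le\eta:=C_1D^{-1/2},$$

where $C_1$ does not depend on $f$ or $D$. We start once $\eta\le1$, and take integers $C,L,\beta$ from Lemma 2.11 and Theorem 2.14 for the bound $M+1$. In each round we test

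$$\rho(\hat f)\ge2C\eta\qquad\text{and, in case b, also}\qquad \delta\,\rho(\hat f)^\beta\ge3LC^\beta\eta .$$

These are sentences over the real field with a fixed number of variables. Such sentences can be decided in time polynomial in their degrees and bit size [3], and thus in $D$ and $1/\delta$.

If the tests succeed, then $\kappa(\hat f)\ge2\eta$, and the segment from $\hat f$ to $f$ avoids $\Delta$. In case a, the sentence has the same truth value at $f$ and $\hat f$, and we decide it at $\hat f$ by [3].

In case b, Theorem 2.14 gives $d_H(X_f,X_{\hat f})\le\delta/3$. We subdivide $I^n$ into $O(\delta^{-n})$ boxes of diameter at most $\delta/3$. Using [3] again, we return those whose distance from $X_{\hat f}$ is at most $\delta/3$. Their union has the required properties.

Conversely, let $f\notin\Delta$. Once $\eta\le\kappa(f)/2$, we have $\rho(\hat f)\ge\kappa(f)/(2C)$. The tests therefore succeed as soon as $D$ exceeds a polynomial in $1/\kappa(f)$ and, in case b, $1/\delta$. □

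Lemma 2.11b turns this into a smoothed complexity bound. Take any $f$ with $\|f\|_{k+1}\le M$, and add a polynomial drawn uniformly from the ball of radius $r\le1$ in $\mathcal P$. With probability at least $1-\gamma$, the perturbed instance is solved in time polynomial in $1/\delta$, $1/r$ and $1/\gamma$, uniformly in $f$.

## 3 Application to equilibrium and multilevel problems

### 3.1 The improvement function reformulation

Consider players $\nu=1,\dots,N$ with boxes $B^\nu$, and a parameter box $T$, which may be absent. The data are functions $\theta^\nu$ and $\omega_j$, $j\in J$, on $B^1\times\dots\times B^N\times T$. Player $\nu$ minimizes $\theta^\nu$ over $B^\nu$ subject to $\omega^\nu:=\max_{j\in J^\nu}\omega_j\le0$. The sets $J^\nu\subseteq J$ may overlap, so shared constraints are allowed.

Let $G$ consist of the points $z=(x^1,\dots,x^N,t)$ which satisfy the constraints of all players. Let $E_\varepsilon$ consist of those $z\in G$ at which no player can gain more than $\varepsilon$ by a feasible deviation, and put $E=E_0$. With

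$$\psi^\nu(y^\nu,z)=\max\{\omega^\nu(y^\nu,z^{-\nu}),\ \theta^\nu(y^\nu,z^{-\nu})-\theta^\nu(z)\}$$

the reformulation from [18] is

$$\mathcal R=\{z\in G\mid\psi^\nu(y^\nu,z)\ge0\ \text{ for all }\nu\text{ and all }y^\nu\in B^\nu\}.$$

For $N=1$ the set $E$ is the graph $\mathcal S$ from (1). Without parameters it is the set of generalized Nash equilibria.

**Theorem 3.1.** *For all dimensions and index sets, and for sufficiently large $k$, there is a discriminant off which*

$$\operatorname{cl}E=\liminf_{\varepsilon\searrow0}E_\varepsilon=\limsup_{\varepsilon\searrow0}E_\varepsilon=\mathcal R .$$

*Proof.* We have $E\subseteq E_\varepsilon$, and every $z\in E_\varepsilon$ satisfies $\psi^\nu(\cdot,z)\ge-\varepsilon$. By continuity, each of the four sets is contained in the next.

Let the data avoid the discriminant which Theorem 2.14 assigns to $E$, and let $z\in\mathcal R$. Add $s|\cdot-z|^2$ with $s>0$ to every data function. Then $z$ remains feasible, and $\psi^\nu(y^\nu,z)$ becomes positive for every $y^\nu\ne x^\nu$. So $z$ is an exact equilibrium for the perturbed data. Theorem 2.14 yields $\operatorname{dist}(z,E)=O(s)$, and hence $z\in\operatorname{cl}E$. □

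No constraint qualification for the individual players is assumed here. The passage to the closure is needed, since $\mathcal R$ is closed and $\mathcal S$ may not be [18, Ex. 2.4].

### 3.2 Multilevel problems

Now let the players move in the order $1,\dots,N$ on $B=B^1\times\dots\times B^N$. Starting from $\mathcal S^{N+1}=B$, define for $\nu=N,\dots,1$

$$\begin{aligned}G^\nu&=\{x\in\mathcal S^{\nu+1}\mid\omega^\nu(x)\le0\},\\ \mathcal S^\nu&=\{x\in G^\nu\mid\theta^\nu(x)\le\theta^\nu(y)\text{ for all }y\in G^\nu\text{ with }y^i=x^i,\ i<\nu\}.\end{aligned}$$

This is the optimistic $N$-level problem with coupled constraints. It has the feasible set $G^1$, the solution set $\mathcal S^1$ and the value $v=\inf_{G^1}\theta^1$. The set $G^1$ need not be closed, and $v$ need not be attained.

**Theorem 3.2.** *For every $N$, all dimensions and index sets, and sufficiently large $k$, there is a discriminant off which the following hold.*

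*a) Feasibility, solvability and closedness of $G^1$ are locally constant.*

*b) All sets $G^\nu$ and $\mathcal S^\nu$ are locally Lipschitz continuous in the Hausdorff distance. If the problem is feasible, $v$ is locally Lipschitz continuous.*

*c) If the problem is feasible, there are $\bar x\in\operatorname{cl}G^1$ and $c>0$ with $\theta^1(x)\ge\theta^1(\bar x)+c|x-\bar x|^2$ on $\operatorname{cl}G^1$. In particular, there is at most one solution.*

*d) Under a fixed bound on $\|f\|_{k+1}$, the properties in part a can be decided, and the sets and the value in part b can be computed with accuracy $\delta$, in time polynomial in $1/\delta$ and $1/\kappa(f)$.*

*Proof.* All sets and properties in question are given by formulas. Take the union of their finitely many discriminants. Theorems 2.10, 2.14 and 2.16 give parts a, b and d for the properties and sets. The assertions on $v$ follow because $\theta^1$ is Lipschitz continuous, with a constant controlled by $\|f\|$.

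Part c is expressed by a sentence. The set $G^1$ does not depend on $\theta^1$. If it is nonempty, choose a minimal point $\bar x$ of $\theta^1$ on $\operatorname{cl}G^1$ and add $s|\cdot-\bar x|^2$ to $\theta^1$. This makes the sentence true for every $s>0$. It therefore holds densely, and Theorem 2.12 applies. □

Pessimistic problems, multi-leader multi-follower games and generalized semi-infinite problems on boxes are also given by formulas, with or without equality constraints. Theorems 2.10 and 2.14 to 2.16 apply to them without change.

## 4 Final remarks

The order of smoothness must depend on the formula. For any fixed $k$, the sentence "$f$ is $k+1$ times differentiable" is true on a dense subset of $C^k(I)$ and false on another one. An exceptional set is unavoidable as well, since approximate values cannot decide whether the function $(x-\tfrac12)^2$ has a zero.

We have not estimated $k_0$ or the exponents in the running times. The construction makes them very large, and the discriminant may contain many data that are in fact stable. Theorem 2.16 thus establishes computability and polynomial growth for each fixed model, and is not proposed as a practical method. Finding small discriminants for particular models, for use as termination certificates in the branch-and-bound method of [15], is a natural next step. We also leave open whether Theorem 2.15 holds off a single discriminant of finite order.
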